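# Beyond 1 − 1/e for Supermodular Batch State Estimation in Optimal Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the choice of at most $r_t$ sensors at each time-step $t$ so as to reduce the mean square error of the batch state estimate of a linear Gaussian system. We assume that each sensor measures one state with independent noise, and that the batch prior information matrix is an M-matrix up to changes of sign. The error is then known to be supermodular, which gives a fraction $1/2$ of the optimal error reduction by greedy selection and $1-1/\mathrm e\approx0.632$ by continuous greedy. We show that $1-1/\mathrm e$ is not the limit. We prove a sharp linear upper bound on the error reduction in terms of a determinantal random schedule, and derive randomized polynomial-time algorithms from it. In expectation, and up to any fixed $\varepsilon>0$, they attain the fraction $0.634$ for arbitrary budgets and $\frac34-O(r^{-1/2})$ when every budget is at least $r$. They attain $\frac34$ when the horizon is fixed or when the budgets need only hold on average, and the whole optimal reduction when twice the budgets may be used on average.**

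***Index Terms*—Batch state estimation; Sensor scheduling; Approximation algorithms; M-matrices; Determinantal point processes.**

## I. Introduction

Limits on bandwidth and energy often allow a network to read only a few of its sensors at a time. In the *batch state estimation* (BSE) problem, the readings over a finite horizon are chosen to minimize the mean square error of the estimate of the whole trajectory. The problem is NP-hard, so schedules are judged by the fraction of the optimal error reduction that they are guaranteed to achieve.

Singh, Yong and Frazzoli [1] proved that this error is supermodular under two conditions. Each sensor must measure one state with independent noise, and the batch prior information matrix must be a strictly diagonally dominant M-matrix with strictly ultrametric inverse. They deduced that the greedy algorithm achieves the fraction $1/2$. The present work shows that the error has more structure than supermodularity, and uses this structure to improve the guarantee.

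**Literature Review.** The result of [1] extends the single time-step analysis of [2]. Diagonal dominance and ultrametricity are not needed. Supermodularity for M-matrices appears in several forms in [3]–[6], and Colbrook [7] allows changes of sign. Jain, Seth and Tomar [8] show that the signed M-matrix condition is necessary and sufficient for supermodularity over all finite lists of noisy coordinate measurements. Thus the class of priors is understood.

On this class, the best general guarantee we know of is $1-1/\mathrm e$. It follows from the continuous greedy algorithm [9], or from ordinary greedy when there is a single budget [8]. Better ratios are known under further restrictions, such as bounded curvature [10] or bounded tree-width [4]. Supermodularity alone cannot give more, since beating $1-1/\mathrm e$ is NP-hard even for coverage functions [11].

We use several existing tools:

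- Determinantal sampling has been applied to Bayesian design in [12], and the expectation formula we need is a variant of that in [13].
- Reducing a nonconcave problem to online linear optimization [14] through linear upper bounds is the approach of [15], [16]. One of our two search directions is the non-oblivious direction of [15].
- Our rounding rules are in the spirit of the contention resolution of [17] and the negatively correlated rounding of [18], which overcome similar barriers in other problems.

**Contributions.** All results assume single-state sensors with independent noise and a signed M-matrix prior. This includes the hypotheses of [1]. First, we strengthen supermodularity to a linear upper bound with the sharp constant $3/4$ (Theorem 1). Second, we obtain randomized polynomial-time algorithms with the following expected guarantees, each up to a fixed $\varepsilon>0$ (Theorem 2 and Corollary 1).

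| Budgets | Previous guarantee | This work |
|---|---|---|
| arbitrary | $1-1/\mathrm e$ | $0.634$ |
| all at least $r$ | $1-1/\mathrm e$ | $\frac34\big(1-\frac1{\sqrt{2\pi r}}-\frac1r\big)$ |
| arbitrary, with fixed horizon | $1-1/\mathrm e$ | $3/4$ |
| $\kappa r_t$ on average, $0<\kappa\le2$ | $1-\mathrm e^{-\kappa}$ | $\kappa-\kappa^2/4$ |

As in [1], these ratios concern the reduction of the error rather than the error itself. The margin in the first row is small, and we do not obtain $3/4$ for small hard budgets over a growing horizon. Our algorithms are also slower than greedy.

*Notation:* We write $a^+=\max\{a,0\}$ and $z(L)=\sum_{i\in L}z_i$. The indicator vector of a set $O$ is $\mathbf 1_O$, and $\mathbf 1_k$ is a unit vector. The principal submatrix of $M$ on $L$ is $M_L$, and $M_{-L}$ is obtained by deleting $L$. The Frobenius norm is $\|\cdot\|_F$.

## II. Problem Formulation

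Section II-A gives the model, and Section II-B states the scheduling problem and the assumptions.

### A. Network Dynamics

Consider
$$x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The initial state and the noises are independent and Gaussian, and $v_t$ has covariance $V_t\succ0$. A known input would not affect any covariance below. The batch state $x_{1:T}$ has prior covariance $\bar\Sigma\succ0$ and *batch prior information matrix* $\bar\Omega=\bar\Sigma^{-1}$.

Let $E_t=\{t\}\times\{1,\dots,m\}$ and $E=\bigcup_{t=1}^TE_t$. We call each $i\in E$ a sensor and write $y_i$ for its reading. A *schedule* is a set $S\subseteq E$, and $S_t=S\cap E_t$. If $\Sigma(S)$ is the covariance of $x_{1:T}$ given $(y_i)_{i\in S}$, the *error reduction* is
$$f(S)=\operatorname{tr}\bar\Sigma-\operatorname{tr}\Sigma(S).$$
The function minimized in [1] is $-f$.

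### B. Multiple Time-Step Optimal Sensor Scheduling Problem

**Problem 1.** *Given integers $1\le r_t\le m$, maximize $f(S)$ subject to $|S_t|\le r_t$ for $t=1,\dots,T$.*

We denote the optimal value by $f^*$.

**Assumption 1 (Sensors).** *Each row of $C$ has at most one nonzero entry, and each $V_t$ is diagonal.*

**Assumption 2 (Prior).** *For some diagonal matrix $D$ with entries $\pm1$, all off-diagonal entries of $D\bar\Omega D$ are nonpositive.*

Let $\mathcal X$ index the $nT$ state coordinates. Let $\Omega$ be the information matrix of $(x_{1:T},y_{1:T})$, indexed by $\mathcal X\cup E$, and put $K=\Omega^{-1}$.

By Assumption 1, the state block of $\Omega$ differs from $\bar\Omega$ only on the diagonal, and each sensor is adjacent to at most one state and to no other sensor. Changing the signs of states and readings does not change $f$. Hence we may, and do, assume that

$$\Omega\succ0\ \text{ and all off-diagonal entries of }\Omega\text{ are nonpositive.}\tag{1}$$

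For $Q\succ0$, let $Q^S$ denote $((Q^{-1})_{-S})^{-1}$ padded with zeros. Then $K^S$ is the covariance given the readings in $S$, so
$$f(S)=\sum_{k\in\mathcal X}\big(K_{kk}-K^S_{kk}\big).$$

## III. Beyond Supermodularity in Multiple Time-Step Optimal Sensor Scheduling

We collect some preliminary facts, state the structural theorem, and then give the algorithm. Assumptions 1 and 2 are in force throughout.

### A. Coverage Functions and Determinantal Schedules

For $\lambda\in\mathbb R_{\ge0}^E$, let $\Lambda$ be the diagonal matrix that equals $\lambda$ on $E$ and zero on $\mathcal X$. Put
$$P=(\Omega+\Lambda)^{-1},\qquad p_i=\lambda_iP_{ii},\qquad F(\lambda)=\sum_{k\in\mathcal X}(K-P)_{kk}.$$

The next two propositions are essentially known; see [6], [7] and [13]. Appendix A proves them in the form we need.

**Proposition 1 (Walk Expansion).**

1. *The entries of $P^S$ are nonnegative and nonincreasing in $S$ and in $\lambda$. The ratios $P_{ki}/P_{ii}$ are nonincreasing in $\lambda$.*
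2. *Entrywise, $P-P^S\le\sum_{i\in S}P\mathbf 1_i\mathbf 1_i^\top P/P_{ii}$.*
3. *There are weights $\mu_L\ge0$ such that $f(S)=\sum_{L\subseteq E}\mu_L\,\mathbb 1[S\cap L\ne\emptyset]$.*
4. *If $R\subseteq S$, then $f(R)\ge\sum_{i\in R}\sum_{k\in\mathcal X}K^{S\setminus i}_{ki}K_{ik}/K^{S\setminus i}_{ii}$.*

Part 3 says that $f$ is a coverage function. In particular, the error is supermodular.

**Definition 1 (Determinantal Schedule).** *The determinantal schedule with parameter $\lambda$ is the random set $S\subseteq E$ with*
$$\Pr(S=U)=\frac{\det\Omega_{-U}\,\prod_{i\in U}\lambda_i}{\det(\Omega+\Lambda)}.$$

Recall that a random set $S$ is a *determinantal point process* (DPP) with kernel $0\preceq M\preceq I$ if $\mathbb E\prod_{i\in S}(1+D_{ii})=\det(I+MD)$ for every diagonal matrix $D$.

**Proposition 2 (Expected Covariance).** *The determinantal schedule is a DPP with kernel $M=(\Lambda^{1/2}P\Lambda^{1/2})_E$. It satisfies*
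$$\Pr(i\in S)=p_i,\qquad \mathbb E K^S=P,\qquad \mathbb E f(S)=F(\lambda).$$
*Moreover, every entry of $\mathbb E[K^S\mid S_t=U]$ is nonincreasing in $U$.*

### B. A Linear Upper Bound in Batch State Estimation

For any schedules $S$ and $O$, supermodularity gives $f(O)\le2f(S)+c^\top(\mathbf 1_O-\mathbf 1_S)$, where $c_i=f(S\cup i)-f(S\setminus i)$. This inequality corresponds to the ratio $1/2$. The following theorem, proved in Appendix B, replaces $2$ by $4/3$ when $S$ is a determinantal schedule and $\kappa=1$.

**Theorem 1 (Linear Upper Bound).** *Suppose Assumptions 1 and 2 hold. Let $0<\kappa\le2$, $\alpha_\kappa=\kappa-\kappa^2/4$ and $s=2/(4-\kappa)$. For $\lambda\ge0$ define*
$$c_i(\lambda)=\frac1{P_{ii}}\sum_{k\in\mathcal X}(P+sP\Lambda P)_{ik}^2 .$$
*Then every $O\subseteq E$ satisfies*
$$f(O)\le\frac{F(\lambda)}{\alpha_\kappa}+c(\lambda)^\top\Big(\mathbf 1_O-\frac p\kappa\Big).\tag{2}$$
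*Also $0\le c_i(\lambda)\le4f(\{i\})P_{ii}/K_{ii}$. The constant $\alpha_\kappa$ cannot be increased with any choice of $c$, even when $n=T=1$.*

### C. Scheduling Algorithm

Let
$$\mathcal Z=\{z\in[0,1]^E: z(E_t)\le r_t\ \text{for all }t\},\qquad f_1=\max_if(\{i\})\le f^*.$$
If $f_1=0$, then $f\equiv0$, so we assume $f_1>0$. Algorithm 1 performs projected ascent on $\mathcal Z$, using the linear term of (2) in place of a gradient.

> **Algorithm 1: Determinantal Scheduling**
>
> **Input:** $\varepsilon\in(0,1)$, $\kappa\in(0,2]$ and $a\in[0,1]$, with $\kappa=1$ if $a<1$.
>
> 1. Set $\delta=\varepsilon/(9|E|)$, $J=\lceil\delta^{-2}\rceil$ and $z^1=0$.
> 2. For $q=1,\dots,J$, with $z=z^q$:
>    - (a) Set $\pi_i=\min\{1,\kappa z_i\}$ and $\lambda_i=\pi_i/K_{ii}$ for all $i$.
>    - (b) While some $i$ has $p_i<(1-\delta)\pi_i$, replace $\lambda_i$ by $\lambda_i/(1-\delta)$. Call the result $\lambda^q$.
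>    - (c) Draw $\tau$ uniformly from $[0,1]$. Draw a set $B$ containing each $i$ independently with probability $1-\mathrm e^{-\tau z_i}$. Set $d_i=\mathrm e^{\tau-1}(f(B\cup i)-f(B))$.
>    - (d) Set $\gamma^q=a\alpha_\kappa c(\lambda^q)+(1-a)d$. Let $z^{q+1}$ be the Euclidean projection of $z+\delta\gamma^q/(4f_1)$ onto $\mathcal Z$.
> 3. Return $\lambda=\lambda^q$ for a uniformly random $q$, together with a determinantal schedule $S$ with parameter $\lambda$.

With $\kappa=1$, the schedule $S$ meets the budgets on average. Either of the following rules turns it into a schedule $R$ that always meets them.

**Definition 2 (Rounding Rules).** *Let $p\in\mathcal Z$.*

- ***Trimming.*** *At each $t$, keep a uniformly random subset of $S_t$ of size $\min\{|S_t|,r_t\}$.*
- ***Slot rounding.*** *Give time-step $t$ a total of $r_t$ slots, and place each $i\in S_t$ independently in a uniformly random one. The slots then act independently, and each activates at most one sensor. A slot of step $t$ holding $N$ sensors activates each of them with probability $1/\max\{4,N\}$. It activates each $i\in E_t$ with additional probability $(1-N/4)^+p_i/r_t$.*

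The probabilities within a slot sum to at most one because $p(E_t)\le r_t$. Define
$$F_0(z)=\sum_L\mu_L\big(1-\mathrm e^{-z(L)}\big),\qquad \eta_r=\frac1{\sqrt{2\pi r}}+\frac1r .$$
The following is proved in Appendix C.

**Proposition 3 (Rounding Loss).** *Let $p\in\mathcal Z$ and $r=\min_tr_t$.*

1. *Trimming gives $\mathbb Ef(R)\ge(1-\eta_r)F(\lambda)$.*
2. *Slot rounding gives $1.0016\,\mathbb Ef(R)\ge0.026\,F(\lambda)+0.974\,F_0(p)$.*

For the running time, put $\nu=(n+m)T$. Let $\chi=\max_{i\in E}\Omega_{ii}K_{ii}$, the largest ratio of the variance of a reading to the variance of its noise. We count operations on real numbers, with elementary functions and random draws at unit cost. The next two results are proved in Appendix D.

**Theorem 2 (Performance Guarantee and Time Complexity).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$ and $r=\min_tr_t$.*

1. *Algorithm 1 with $(\kappa,a)=(1,0.026)$, followed by slot rounding, always returns a feasible schedule $R$, and*
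$$\mathbb Ef(R)\ge(0.634-\varepsilon)f^*.$$
2. *Algorithm 1 with $(\kappa,a)=(1,1)$, followed by trimming, always returns a feasible schedule $R$, and*
$$\mathbb Ef(R)\ge\big(\tfrac34(1-\eta_r)-\varepsilon\big)f^*.$$
3. *Algorithm 1 with $a=1$ and $0<\kappa\le2$ returns $S$ with $\mathbb E|S_t|\le\kappa r_t$ for all $t$, and*
$$\mathbb Ef(S)\ge(\kappa-\kappa^2/4-\varepsilon)f^*.$$

*Each procedure takes $O\big(\nu^6\varepsilon^{-3}\log(2\chi\nu/\varepsilon)\big)$ operations.*

**Corollary 1 (Fixed Horizon).** *Under Assumptions 1 and 2, for fixed $T$ and $\varepsilon$ and arbitrary budgets, a randomized polynomial-time algorithm always returns a feasible $R$, and $\mathbb Ef(R)\ge(\frac34-\varepsilon)f^*$.*

Part 2 of Theorem 2 improves on part 1 when $r\ge18$, and its constant exceeds $0.71$ when $r\ge100$. The case $T=1$ of Corollary 1 is sensor selection under a single cardinality constraint. In the form used in [1], a ratio $\rho$ means
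$$\mathbb E\operatorname{tr}\Sigma(R)\le\rho\operatorname{tr}\Sigma(S^*)+(1-\rho)\operatorname{tr}\bar\Sigma,$$
where $S^*$ is an optimal schedule.

## IV. Conclusion and Future Work

For single-state sensors with independent noise and signed M-matrix priors, the BSE problem admits a polynomial-time ratio above $1-1/\mathrm e$ for all budgets. The ratio approaches $3/4$ for large budgets or a fixed horizon. We do not know whether $3/4$ is attainable for all hard budgets over a growing horizon. The constant $3/4$ is sharp for inequality (2), but we prove no matching hardness result. Reducing the running time is a further open direction.

## References

[1] P. Singh, S. Z. Yong, and E. Frazzoli. Supermodular batch state estimation in optimal sensor scheduling. *IEEE Control Systems Letters*, 2017. DOI 10.1109/LCSYS.2017.2710051.

[2] P. Singh, M. Chen, L. Carlone, S. Karaman, E. Frazzoli, and D. Hsu. Supermodular mean squared error minimization for sensor scheduling in optimal Kalman filtering. In *American Control Conference*, 2017.

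[3] S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 438:3872–3884, 2013.

[4] S. Mahalanabis and D. Štefankovič. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

[5] P.-Y. Chen and D. Wei. On the supermodularity of active graph-based semi-supervised learning with Stieltjes matrix regularization. In *ICASSP*, 2018.

[6] A. Atamtürk and A. Gómez. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Program.*, 170:141–176, 2018.

[7] M. J. Colbrook. Nyström error beyond M-matrices: A minimal diagonally dominant obstruction. arXiv:2607.19282, 2026.

[8] S. Jain, A. Seth, and Y. Tomar. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

[9] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

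[10] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 42(4), 2017.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[12] M. Dereziński, F. Liang, and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133, 2019.

[13] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[15] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. arXiv:2201.00703, 2022.

[16] M. Pedramfar and V. Aggarwal. From linear to linearizable online optimization: Random actions, adaptive adversaries, and feedback models. arXiv:2405.00065.

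[17] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of 1 − 1/e. In *FOCS*, 2006.

[18] N. Bansal, A. Srinivasan, and O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. In *STOC*, 2016.

[19] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 3:206–229, 2006.

[20] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By (1), we can write $\Omega+\Lambda=H-G$, where $H$ is diagonal and $G$ is nonnegative with zero diagonal. The largest eigenvalue of $H^{-1/2}GH^{-1/2}$ is less than one, and by Perron–Frobenius it equals the spectral radius. The same holds for principal submatrices.

The Neumann series therefore shows that $P^S_{kl}$ is the total weight of the walks from $k$ to $l$ that avoid $S$. Here a walk $(k_0,\dots,k_q)$ has weight
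$$\prod_{j=1}^qG_{k_{j-1}k_j}\Big/\prod_{j=0}^qH_{k_jk_j}.$$
These weights are nonnegative and nonincreasing in $\lambda$.

Let $i\notin S$, and cut a walk at its first visit to $i$. This shows that $P^S_{ki}/P^S_{ii}$ is the total weight, with the last factor $1/H_{ii}$ omitted, of the walks from $k$ to $i$ that avoid $S$ and meet $i$ only at their end. Part 1 follows.

The walks from $k$ to $l$ that visit $i$ have total weight $P_{ki}P_{il}/P_{ii}$. A union bound gives part 2.

Now take $\lambda=0$. Let $\mu_L$ be the total weight of the closed walks that start in $\mathcal X$ and whose set of visited sensors is exactly $L$. This gives part 3.

The $(i,k)$ summand in part 4 is the weight of the closed walks from $k$ whose first visit to $S$ is at $i$. These families are disjoint, and all their walks meet $R$. ∎

*Proof of Proposition 2.* For any square matrix $\Omega$,
$$\det(\Omega+\Lambda)=\sum_{U\subseteq E}\det\Omega_{-U}\prod_{i\in U}\lambda_i.\tag{3}$$
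Replacing $\lambda_i$ by $\lambda_i(1+D_{ii})$ and dividing by (3) gives
$$\mathbb E\prod_{i\in S}(1+D_{ii})=\det(I+MD).$$
We have $0\preceq M\preceq I$ because $\Lambda\preceq\Omega+\Lambda$. Differentiating the logarithm of (3) with respect to each entry of $\Omega$ gives $\mathbb EK^S=P$.

Given $S_t=U$, the rest of $S$ is the determinantal schedule for $\Omega_{-U}$ with the parameters outside $E_t$. Hence $\mathbb E[K^S\mid S_t=U]=\tilde P^U$, where $\tilde P$ is obtained from $P$ by setting $\lambda$ to zero on $E_t$. Proposition 1(1) gives the monotonicity. ∎

### B. Proof of Theorem 1

*Proof of (2).* Fix $k\in\mathcal X$. Define the entrywise nonnegative vectors
$$\phi=sP\mathbf 1_k,\qquad b=\mathbf 1_k+\Lambda\phi .$$
For every vector $u$ we have $u^\top\Lambda u\ge2u^\top\Lambda\phi-\phi^\top\Lambda\phi$. Therefore
$$2u_k-u^\top\Omega u\ \ge\ 2b^\top u-u^\top(\Omega+\Lambda)u-\phi^\top\Lambda\phi .$$
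Maximize both sides over the vectors $u$ that vanish on $O$. Then apply Proposition 1(2), which is allowed because $b\ge0$:
$$K^O_{kk}\ \ge\ b^\top P^Ob-\phi^\top\Lambda\phi\ \ge\ b^\top Pb-\phi^\top\Lambda\phi-\sum_{i\in O}c_{ik},$$
where $c_{ik}=(Pb)_i^2/P_{ii}$.

We have $\sum_kc_{ik}=c_i(\lambda)$ and $\sum_ip_ic_{ik}=b^\top P\Lambda Pb$. Summing over $k$, inequality (2) therefore follows once we prove
$$K_{kk}-b^\top Pb+\phi^\top\Lambda\phi+\frac1\kappa\,b^\top P\Lambda Pb\ \le\ \frac{(K-P)_{kk}}{\alpha_\kappa}.\tag{4}$$

Put $\Theta=I-\Omega^{1/2}P\Omega^{1/2}$ and $h=\Omega^{-1/2}\mathbf 1_k$. Then $0\preceq\Theta\preceq I$, and
$$P=\Omega^{-1/2}(I-\Theta)\Omega^{-1/2},\qquad P\Lambda P=\Omega^{-1/2}\Theta(I-\Theta)\Omega^{-1/2},\qquad b=\Omega^{1/2}(I+s\Theta)h.$$
The right side of (4) minus the left side is thus $h^\top\Gamma(\Theta)h$, where
$$\Gamma(\theta)=\frac\theta{\alpha_\kappa}-1+(1+s\theta)^2(1-\theta)\Big(1-\frac\theta\kappa\Big)-s^2\theta(1-\theta).$$
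Substituting $1/\alpha_\kappa=2s/\kappa$ and $\kappa=4-2/s$ and expanding gives the identity
$$\Gamma(\theta)=\Big(s-\frac12\Big)\,\theta\,\Big(1-\frac{2\theta}\kappa\Big)^2(2-s+s\theta).$$
For example, at $\kappa=1$ this is $\theta(1-2\theta)^2(2+\theta)/9$. Since $\frac12<s\le1$, the polynomial $\Gamma$ is nonnegative on $[0,1]$. This proves (4). ∎

*Proof of the bound on $c$.* Proposition 1(1) and $b\ge0$ give $(Pb)_i/P_{ii}\le(Kb)_i/K_{ii}$. Since $K\Lambda P=K-P$, we have $(Kb)_i\le2K_{ik}$. Hence
$$c_i\le\frac{4P_{ii}}{K_{ii}^2}\sum_{k\in\mathcal X}K_{ik}^2=4f(\{i\})\frac{P_{ii}}{K_{ii}}.\qquad∎$$

*Proof of sharpness.* Take one state of variance $1$, observed by $m>2$ sensors with unit gain and noise variance $V$. Give all sensors the same parameter $\lambda$, chosen so that $p_i=\kappa/m$. Averaging (2) over the singletons $O$ cancels the linear term for any $c$. So any valid constant is at most $F(\lambda)/f(\{i\})=(1+V)F(\lambda)$.

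Put $g=m\lambda/(1+\lambda V)$. Direct calculation gives
$$F(\lambda)=\frac g{1+g},\qquad \kappa=\sum_ip_i=gV+\frac g{(1+g)(1+\lambda V)}.$$

For $\kappa<2$, take $V=1-\kappa/2$ and let $m\to\infty$. Since $g\le\kappa/V$, we have $\lambda\to0$. Thus $g$ tends to the unique positive root of $gV+g/(1+g)=\kappa$, which is $\kappa/(2-\kappa)$. Consequently $(1+V)F(\lambda)\to(2-\kappa/2)\kappa/2=\alpha_\kappa$.

For $\kappa=2$, use $F(\lambda)\le1$ and let $V\to0$. ∎

### C. Proof of Proposition 3

We use the following standard facts about a DPP $S$ with kernel $0\preceq M\preceq I$.

- **(D1)** The restriction $S\cap L$ is a DPP with kernel $M_L$. Given $i\in S$, the set $S\setminus i$ is a DPP with kernel $M-M\mathbf 1_i\mathbf 1_i^\top M/M_{ii}$, whose diagonal is at most that of $M$.
- **(D2)** The count $|S\cap L|$ is distributed as a sum of independent Bernoulli variables [19]. So if its mean is at most $r$, then $\mathbb E\varphi(|S\cap L|)\le\mathbb E\varphi(\Pi_r)$ for every nondecreasing convex $\varphi$. Here $\Pi_r$ is Poisson with mean $r$.
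- **(D3)** For nonnegative nondecreasing functions of $S$ that depend on disjoint sets of coordinates, the expectation of the product is at most the product of the expectations [20, Prop. 3.5 and Thm. 4.9].
- **(D4)** The law of $S$ given $|S|=q$ is stochastically increasing in $q$, over the values of positive probability [20, Prop. 3.5 and Thm. 4.19].

*Proof of part 1.* Let $h_t(q)=\min\{1,r_t/q\}$. For $i\notin U$, Cramer's rule gives
$$\Pr(S=U\cup i)=\lambda_iK^U_{ii}\Pr(S=U).$$
Also $K^U_{ki}=0$ when $i\in U$. Proposition 1(4) therefore yields
$$\mathbb Ef(R)\ge\sum_t\sum_{i\in E_t}\sum_{k\in\mathcal X}\lambda_iK_{ik}\,\mathbb E\big[K^S_{ki}\,h_t(|S_t|+1)\big].$$

By Proposition 2, and by (D4) applied to $S_t$, the quantity $\mathbb E[K^S_{ki}\mid |S_t|=q]$ is nonincreasing in $q$. So is $h_t(q+1)$. Two nonincreasing functions of one random variable have nonnegative covariance. Hence the expectation in the last display is at least $P_{ki}\,\mathbb Eh_t(|S_t|+1)$.

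Next, $1-h_t(q+1)\le((q-r_t)^++1)/r_t$. By Stirling's bound,
$$\mathbb E(\Pi_r-r)^+=\frac{r^{r+1}\mathrm e^{-r}}{r!}\le\sqrt{\frac r{2\pi}}.$$
So (D2) gives $\mathbb Eh_t(|S_t|+1)\ge1-\eta_{r_t}\ge1-\eta_r$. Finally,
$$\sum_{i,k}P_{ki}\lambda_iK_{ik}=\sum_{k\in\mathcal X}(P\Lambda K)_{kk}=F(\lambda).\qquad∎$$

*Proof of part 2.* Fix $L\subseteq E$. Put $\xi=p(L)$ and $\rho=\Pr(R\cap L\neq\emptyset)$. By Proposition 1(3), it suffices to prove
$$1.0016\,\rho\ \ge\ 0.026\,\Pr(S\cap L\ne\emptyset)+0.974\,(1-\mathrm e^{-\xi}).\tag{5}$$

**Step 1: the slots.** Let $\hat S$ be the set of pairs (sensor, slot) produced by the placement. Define a matrix $U$ by $U_{(i,j),i}=r_t^{-1/2}$ for $i\in E_t$ and $j$ a slot of step $t$, with all other entries zero. Then $U^\top U=I$. For diagonal $D$, averaging over the placement gives
$$\mathbb E\prod_{\hat\imath\in\hat S}(1+D_{\hat\imath\hat\imath})=\det(I+MU^\top DU).$$
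Thus $\hat S$ is a DPP with kernel $\hat M=UMU^\top$.

For a slot $j$ of step $t$, let $N_j$ be the number of sensors it holds, and let $\ell_j$ be the number of those in $L$. Put $\zeta_j=p(L\cap E_t)/r_t$. Then
$$\mathbb EN_j\le1,\qquad \mathbb E\ell_j=\zeta_j\le1,\qquad \sum_j\zeta_j=\xi.$$
Given $\hat S$, slot $j$ activates no sensor of $L$ with probability
$$\omega_j=1-\frac{\ell_j}{\max\{4,N_j\}}-\Big(1-\frac{N_j}4\Big)^+\zeta_j .$$
Hence $1-\rho=\mathbb E\prod_j\omega_j$.

Put $\psi_j=1-\zeta_j+\zeta_jN_j/4$. Then $\omega_j\le\psi_j$, and we claim that
$$\omega_j\le\psi_j(3/4)^{\ell_j}+\ell_j(N_j-4)^+/20.\tag{6}$$
If $N_j\le4$, then $\psi_j\le1$ and $\omega_j=\psi_j-\ell_j/4\le\psi_j(1-\ell_j/4)$. If $N_j\ge5$, then $\psi_j\ge1$ and $\omega_j=1-\ell_j/4+\ell_j(N_j-4)/(4N_j)$. In both cases (6) follows from $1-\ell/4\le(3/4)^\ell$.

Replace the factors $\omega_j$ one at a time by $\min\{\omega_j,\psi_j(3/4)^{\ell_j}\}$. This gives $1-\rho\le I_1+I_2$, where
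$$I_1=\mathbb E\prod_j\psi_j(3/4)^{\ell_j},\qquad I_2=\frac1{20}\sum_j\mathbb E\Big[\ell_j(N_j-4)^+\prod_{j'\ne j}\psi_{j'}\Big].$$

**Step 2: the overflow term.** Write $\ell_j$ as a sum of indicators, and condition on each of them in turn. By (D1), the remaining points form a DPP with at most one expected point per slot. Facts (D2) and (D3) then give
$$I_2\le\frac{\mathbb E(\Pi_1-3)^+}{20}\sum_j\zeta_j\prod_{j'\ne j}\Big(1-\frac34\zeta_{j'}\Big).$$
Here $\mathbb E(\Pi_1-3)^+=5.5/\mathrm e-2<0.024$.

Three quarters of the last sum is the probability of exactly one success in independent trials with success probabilities $\frac34\zeta_j$. It is therefore at most $1-\prod_j(1-\frac34\zeta_j)$. This in turn is at most $\rho$, because (D3) gives
$$1-\rho\le\mathbb E\prod_j\psi_j\le\prod_j\Big(1-\frac34\zeta_j\Big).$$
We conclude that
$$I_2\le0.0016\,\rho.\tag{7}$$

**Step 3: the main term.** Put $b_j=\zeta_j/(4-3\zeta_j)\in[0,1]$, so that $\zeta_j=4b_j/(1+3b_j)$. Bernoulli's inequality, valid for all integer exponents at least $-1$, gives
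$$\psi_j=\Big(1-\frac34\zeta_j\Big)\big(1+(N_j-1)b_j\big)\le\frac{(1+b_j)^{N_j-1}}{1+3b_j}.$$

Let $D$ be diagonal, with entry $b_j$ at $(i,j)$ if $i\notin L$ and entry $-\frac14+\frac34b_j$ if $i\in L$. Put $Y=\hat M^{1/2}D\hat M^{1/2}$. Then
$$I_1\le\frac{\det(I+Y)}{\prod_j(1+b_j)(1+3b_j)},\qquad \operatorname{tr}Y\le\sum_j\Big(b_j-\frac{(1+b_j)\zeta_j}4\Big).$$

The eigenvalues of $Y$ are at least $-\frac14$. We have $\ln(1+y)\le y$ for $y\ge0$ and $\ln(1+y)\le y-y^2/2$ for $-1<y\le0$. Writing $Y_-$ for the negative part of $Y$, we obtain
$$I_1\le\exp\Big(-\xi-\sum_j\Delta(b_j)-\frac12\|Y_-\|_F^2\Big),\tag{8}$$
where
$$\Delta(b)=\ln\big((1+b)(1+3b)\big)-\frac{4b+2b^2}{1+3b}.$$

We have $\Delta(0)=0$ and
$$\Delta'(b)=\frac{b\,(10+8b-6b^2)}{(1+b)(1+3b)^2}.$$
This derivative is nonnegative on $[0,1]$. On $[0,0.1]$ it is at least $(9.7/1.69)\,b\ge5.6\,b$. Hence $\Delta(b)\ge\min\{2.8b^2,0.028\}$ on $[0,1]$. With $\beta^2=\sum_jb_j^2$, it follows that
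$$\sum_j\Delta(b_j)\ge\min\{2.8\beta^2,\,0.028\}.\tag{9}$$

Now write $D=-\frac14D_1+D_2$, where $D_1$ is the diagonal indicator of the pairs with $i\in L$. The entries of $D_2$ in slot $j$ lie in $[0,b_j]$. Since $U^\top U=I$ and $\hat M\preceq I$,
$$\|\hat M^{1/2}D_1\hat M^{1/2}\|_F=\|M_L\|_F,\qquad \|\hat M^{1/2}D_2\hat M^{1/2}\|_F^2\le\operatorname{tr}(\hat MD_2^2)\le\beta^2 .$$
The quantity $\|Y_-\|_F$ is the distance from $Y$ to the positive semidefinite cone, so it is 1-Lipschitz in $Y$. With $\sigma=\min\{1,\|M_L\|_F^2\}$, this gives
$$\|Y_-\|_F\ge(\sqrt\sigma/4-\beta)^+.$$

For every $\beta\ge0$,
$$2.8\beta^2+\frac12\big((\sqrt\sigma/4-\beta)^+\big)^2\ge\frac{5.6}{6.6}\cdot\frac\sigma{32}\ge0.0265\,\sigma.$$
Also $0.028\ge0.0265\,\sigma$. So (8), (9) and convexity on $0\le\sigma\le1$ give
$$I_1\le\mathrm e^{-\xi}\mathrm e^{-0.0265\sigma}\le\mathrm e^{-\xi}(1-0.026\,\sigma).$$

Finally, let $m_1,m_2,\dots$ be the eigenvalues of $M_L$. They sum to $\xi$. Using $\mathrm e^{m_l}\ge1+m_l$,
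$$\Pr(S\cap L=\emptyset)=\prod_l(1-m_l)\ge\mathrm e^{-\xi}\prod_l(1-m_l^2)\ge\mathrm e^{-\xi}(1-\sigma).$$
Therefore
$$I_1\le0.974\,\mathrm e^{-\xi}+0.026\Pr(S\cap L=\emptyset).$$
Together with (7) and $1-\rho\le I_1+I_2$, this proves (5). ∎

### D. Proofs of Theorem 2 and Corollary 1

**Lemma 1 (Scaling).** *Step 2(b) stops after at most $|E|(1+\delta^{-1}\ln(\chi/\delta))$ updates. It ends with $(1-\delta)\pi\le p\le\pi$, and*
$$c(\lambda)^\top(z-p/\kappa)\le4|E|\delta f_1.\tag{10}$$

*Proof.* Initially $p_i\le\lambda_iK_{ii}=\pi_i$. An update can only decrease the diagonal of $P$, so it preserves $p\le\pi$.

We have $P_{ii}\ge1/(\Omega_{ii}+\lambda_i)$. If $i$ is about to be updated, then $\lambda_i/(\Omega_{ii}+\lambda_i)<(1-\delta)\pi_i$, which implies $\lambda_i<\pi_i\Omega_{ii}/\delta$. Since $\lambda_i$ starts at $\pi_i/K_{ii}$ and each update multiplies it by at least $\mathrm e^\delta$, the bound on the number of updates follows.

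For (10), we bound each term by $4\delta f_1$.

- If $\kappa z_i\le1$, then $z_i-p_i/\kappa\le\delta$, and Theorem 1 gives $c_i\le4f_1$.
- If $\kappa z_i>1$, then $p_i\ge1-\delta$. Let $P^0_{ii}\le K_{ii}$ be the value of $P_{ii}$ when $\lambda_i$ is set to zero. From $1/P_{ii}=1/P^0_{ii}+\lambda_i$ we get $P_{ii}=(1-p_i)P^0_{ii}\le\delta K_{ii}$. Theorem 1 then gives $c_i\le4\delta f_1$, while $z_i\le1$. ∎

**Lemma 2 (Non-Oblivious Direction, after [15]).** *The vector $d$ of step 2(c) satisfies $0\le d_i\le f_1$. For every $O\subseteq E$,*
$$(1-1/\mathrm e)f(O)\le F_0(z)+(\mathbb Ed)^\top(\mathbf 1_O-z).$$

*Proof.* Put $\varphi(\xi)=\int_0^1\mathrm e^{\tau-1-\tau\xi}\,d\tau$. Proposition 1(3) gives the bounds on $d_i$ and the formula $\mathbb Ed_i=\sum_{L\ni i}\mu_L\varphi(z(L))$. It therefore suffices to check, for $\xi=z(L)$ and $q=|L\cap O|$, that
$$(1-1/\mathrm e)\,\mathbb 1[q\ge1]\le1-\mathrm e^{-\xi}+(q-\xi)\varphi(\xi).$$
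For $q\ge1$, use $(1-\xi)\varphi(\xi)=\mathrm e^{-\xi}-\mathrm e^{-1}$. For $q=0$, use $\xi\varphi(\xi)\le1-\mathrm e^{-\xi}$. ∎

*Proof of the performance guarantee.* Let $O$ be an optimal schedule, so that $\mathbf 1_O\in\mathcal Z$. Put $\varrho=a\alpha_\kappa+(1-a)(1-1/\mathrm e)\le1$. Theorem 1, inequality (10) and Lemma 2 show that at every iteration
$$\varrho f^*\le aF(\lambda^q)+(1-a)F_0(z^q)+\mathbb E[\gamma^q\mid z^q]^\top(\mathbf 1_O-z^q)+4|E|\delta f_1.\tag{11}$$

Let $h=\delta/(4f_1)$ be the step size. Since $0\le\gamma^q_i\le4f_1$ and projection is nonexpansive,
$$\|z^{q+1}-\mathbf 1_O\|^2\le\|z^q-\mathbf 1_O\|^2-2h\,\gamma^{q\top}(\mathbf 1_O-z^q)+16h^2|E|f_1^2 .$$
Summing over $q$, as in [14], gives
$$\frac1J\sum_q\gamma^{q\top}(\mathbf 1_O-z^q)\le\frac{|E|}{2hJ}+8h|E|f_1^2\le4|E|\delta f_1 .$$

Average (11) over $q$, take expectations, and use $f_1\le f^*$. At the returned index,
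$$\mathbb E[aF(\lambda)+(1-a)F_0(z)]\ge(\varrho-8|E|\delta)f^*.$$
If $a<1$, then $\kappa=1$ and $p\ge(1-\delta)z$. Monotonicity and concavity of $F_0$ then give $F_0(p)\ge(1-\delta)F_0(z)$. In all cases we obtain
$$\mathbb E[aF(\lambda)+(1-a)F_0(p)]\ge(\varrho-\varepsilon)f^*.\tag{12}$$

Lemma 1 gives $p(E_t)\le\kappa r_t$, and $p\in\mathcal Z$ when $\kappa=1$. Part 3 now follows from (12) and Proposition 2. Part 2 follows from (12) and Proposition 3(1), and is trivial when $\eta_r\ge1$. Part 1 follows from (12) and Proposition 3(2), because
$$\frac{0.026\cdot\frac34+0.974\,(1-1/\mathrm e)}{1.0016}>0.634.\qquad∎$$

*Proof of the time complexity.* Each update in step 2(b) changes $P$ by a rank-one matrix and costs $O(\nu^2)$. The rest of an iteration costs $O(\nu^3)$, including the computation of $c$, $d$ and the projection. Sampling $S$ by sequential conditioning and rounding it also cost $O(\nu^3)$. There are $O(|E|^2\varepsilon^{-2})$ iterations and $|E|\le\nu$, so Lemma 1 gives the stated bound. ∎

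*Proof of Corollary 1.* Choose $r_0=O(\varepsilon^{-2})$ with $\eta_{r_0}\le\varepsilon/2$. Enumerate all feasible choices $U$ of sensors at the time-steps with $r_t<r_0$. There are at most $(m+1)^{r_0T}$ of them.

Conditioning on the readings in $U$ adds a nonnegative diagonal matrix to $\bar\Omega$. This preserves Assumption 2 and does not increase $\chi$. Apply Theorem 2(2) with accuracy $\varepsilon/2$ to the sensors at the remaining time-steps; its proof is unchanged when some time-steps have no sensors. Return the best schedule found over all $U$.

If $U$ is the part of an optimal schedule at the enumerated time-steps, the expected value obtained is at least
$$f(U)+\Big(\frac34-\varepsilon\Big)\big(f^*-f(U)\big)\ge\Big(\frac34-\varepsilon\Big)f^*.\qquad∎$$
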